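# Approximate CNF Minimization: A Dichotomy for Constraint Languages Closed under Definability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a shortest CNF formula equivalent to a given set of constraints over a finite domain. Let $\Gamma$ be a finite constraint language. If $\Gamma$, together with constants, cannot simulate the Horn clause $x\wedge y\to z$, then the problem has a polynomial-time constant-factor approximation for every finite language that is primitive positive definable from $\Gamma$. The factor depends on the language and is very large. Otherwise, for some finite language definable from $\Gamma$, the problem is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$. We also give a language of the first kind for which the smallest irredundant equivalent subset is NP-hard to approximate within that factor.

## 1 Introduction

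A formula can be shortened by deleting its redundant parts or by rewriting it. Liberatore [Lib08] analyzed deletion for 2CNF and Horn formulae. He showed that the size of a smallest irredundant equivalent subset (I.E.S.) is computable in polynomial time for acyclic 2CNF formulae, and NP-hard to compute for cyclic consistent 2CNF formulae and for Horn formulae.

Optimal rewriting is $\Sigma_2^p$-complete for general CNF formulae [Uma98]. For Horn formulae it is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ [BDMT10, BG14], and the best known ratio is linear in the number of variables [HK93, BČM26]. Polynomial algorithms exist for some Horn formulae with restricted cycles [HK95, BČKK09], and for minimization within certain affine, bijunctive and IHSB Boolean languages [HS11]. Over larger domains, the theory of non-redundancy [BCK20, BG24] bounds the size of irredundant formulae by a function of the number of variables. Such bounds do not compare a formula with its own shortest equivalent.

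We ask which constraints, over any finite domain, allow a nearly shortest equivalent formula to be found efficiently. The answer is that the ability to express Horn clauses is the only obstacle. For a finite constraint language $\Gamma$ there are two cases.

1. $\Gamma$ does not simulate Horn clauses (Definition 3). Then, for every finite language definable from $\Gamma$, an equivalent CNF formula within a constant factor of the shortest can be found in polynomial time (Theorem 3).

2. $\Gamma$ simulates Horn clauses. Then, for some finite language definable from $\Gamma$, the least number of clauses is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ (Theorem 4).

The first case includes all languages with a near-unanimity, Mal'tsev or edge polymorphism. It also includes languages such as 2CNF with guards (Section 6), where an irredundant formula can be quadratically longer than necessary. The same dividing line appears in the P-hardness theorem of Larose and Tesson [LT09].

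The main contribution is the first case, which is proved in two steps.

1. A formula of arity $r$ can be rewritten with arity $2r$ and a number of constraints proportional to the optimum for arity $r$ (Section 3).

2. Allowing clauses of unbounded width improves that optimum by at most a constant factor, once $r$ is large enough (Section 4).

The algorithm divides the problem into stages, much as Maier [Mai80] groups functional dependencies by equivalent left sides. Within a stage, all constraints are attached to one common set of variables, in the way a digraph can be made strongly connected through a root. This creates an exchange property, which can fail only if Horn clauses can be simulated. The hardness proof adapts the Horn reductions of [BDMT10, BG14].

The classification concerns the family of all finite languages definable from $\Gamma$. In the second case we do not claim that $\Gamma$ itself is hard. We have not tried to optimize the constants.

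## 2 Preliminaries

The domain $D$ is a finite set of $q\ge2$ values. A *language* is a finite set of relations over $D$. A *formula* is a finite set of constraints, each applying a relation to a tuple of variables. Its *arity* is the largest arity of its constraints. Two formulae are *equivalent* if they have the same models; auxiliary variables are not allowed.

Following [Kul11], a *clause* is a disjunction $x_1\ne a_1\vee\dots\vee x_k\ne a_k$ over distinct variables, and a CNF formula is a set of clauses. For $q=2$ these are the usual notions. A constraint of arity $r$ is equivalent to at most $q^r$ clauses.

**Definition 1** *For a formula $\Pi$, $\mathrm{cnf}(\Pi)$ is the least number of clauses in an equivalent CNF formula. Likewise, $\mathrm{size}_r(\Pi)$ is the least number of constraints in an equivalent formula of arity at most $r$, with arbitrary relations.*

**Definition 2** *A relation is* definable *from $\Gamma$ if it can be expressed using relations of $\Gamma$, equality, conjunction and existential quantification. A language is definable from $\Gamma$ if all its relations are.*

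A relation is definable from $\Gamma$ if and only if it is preserved by all polymorphisms of $\Gamma$ [Gei68]. A polymorphism $f$ is *idempotent* if $f(x,\dots,x)=x$. Let $\mathbf A$ be the algebra on $D$ whose *operations* are the idempotent polymorphisms of $\Gamma$. A relation is *closed* if these operations preserve it. Definable relations and singletons are closed, as are intersections and projections of closed relations.

### 2.1 Horn-Free Languages

**Definition 3** *$\Gamma$* simulates Horn clauses *if there are $B\subseteq D$ and a surjection $\beta:B\to\{0,1\}$ such that the relation*

$$H_\beta=\{(x,y,z)\in B^3\mid \beta(x)\wedge\beta(y)\to\beta(z)\}$$

*is closed, that is, definable from $\Gamma$ and constants. Otherwise $\Gamma$ is* Horn-free.

If $H_\beta$ is closed, so is the kernel of $\beta$. Every operation then induces an idempotent Boolean operation preserving $x\wedge y\to z$, which must be a conjunction of some of its arguments. No conjunction is a near-unanimity, Mal'tsev or edge operation [BIM+10]. Languages with such a polymorphism are therefore Horn-free.

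If $\Gamma$ is Horn-free, no quotient of a subalgebra of $\mathbf A$ is term equivalent to a two-element set or semilattice. By [Val09, Sze92], the variety generated by $\mathbf A$ omits the tame congruence types 1 and 5; see also [LT09]. We use three standard consequences.

**Property 1 ([HM88], Chapters 7 and 9)** *Let $\Gamma$ be Horn-free.*

1. *There is an operation $\omega$, of some arity $k$, with the following property. For every nonempty $E\subseteq\{1,\dots,k\}$, it satisfies an identity $\omega(z_1,\dots,z_k)=\omega(z'_1,\dots,z'_k)$ in two variables $x,y$, where $z_i=x$ for all $i\in E$ and $z'_i=y$ for some $i\in E$.*

2. *Let $\alpha,\alpha',\theta$ be congruences of a finite algebra in the variety. If $\alpha\vee\theta=\alpha'\vee\theta$ and $\alpha\wedge\alpha'\le\theta$, then $(\alpha\vee\theta)/\theta$ is solvable.*

3. *There is a ternary operation $d$ with the following property. If $\mu$ is an abelian congruence of a finite algebra in the variety, each $\mu$-class is an abelian group, with any chosen zero, in which $d(x,y,z)=x-y+z$. Every polynomial operation is affine on each product of $\mu$-classes.*

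The operation $\omega$ is a Taylor operation, so the CSP dichotomy theorem applies.

**Property 2 ([Bul17, Zhu20])** *If $\Gamma$ is Horn-free, satisfiability is polynomial for formulae of closed constraints of any fixed arity.*

Since singletons are closed, we can also test entailment between such formulae and project their sets of models onto boundedly many variables in polynomial time.

### 2.2 Atoms and Their Types

From here to the end of Section 4, $\Gamma$ is Horn-free. Unless stated otherwise, $\Pi$ is a consistent formula of closed constraints of arity at most $r$. Its set of variables is $V$, and its set of models is $S\subseteq D^V$.

NOTATION: $u_X$ and $W_X$ are the restrictions of an assignment $u$ and of a set of assignments $W$ to $X\subseteq V$. The closed constraint $u_X\in S_X$ is denoted by $[X]$.

An assignment *violates* $X$ if it falsifies $[X]$. A *scope* is a set of at most $r$ variables. Every nonmodel violates a scope. A family of sets *cuts* $W$ if every nonmodel in $W$ violates one of them.

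A *polynomial* is a function on $D^V$ obtained from an operation by fixing some arguments to models. Polynomials can be composed, and they preserve every closed set containing $S$. The least closed set containing $S$ and $u$ is

$$\langle u\rangle=\{g(u)\mid g\text{ is a unary polynomial}\}.$$

**Definition 4** *A nonmodel $t$ is an* atom *if no closed set lies strictly between $S$ and $\langle t\rangle$. Its* type *is the set of unary polynomials $g$ with $g(t)\in S$.*

Every closed set properly containing $S$ contains an atom. If $t$ is an atom, every nonmodel $u\in\langle t\rangle$ is an atom, and $t=g(u)$ for some polynomial $g$.

For $u,u'\in\langle t\rangle$, write $u\sim u'$ if

$$F(u,t)\in S\iff F(u',t)\in S\qquad\text{for every binary polynomial }F.$$

Every element of $\langle t\rangle$ is a polynomial image of $t$, so $\sim$ is a congruence. The set $S$ is a union of its classes.

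NOTATION: $h:\langle t\rangle\to Q$ is the quotient map of $\sim$. We set $Q_0=h(S)$ and $a=h(t)$.

Polynomials act on $Q$ through $h$. Every homomorphism into $Q$ that equals $h$ on $S$ commutes with them. By construction:

$$\text{if }c\neq c'\text{ in }Q,\text{ then for some }F\text{ exactly one of }F(c,a),\,F(c',a)\text{ is in }Q_0.\tag{1}$$

Whether $g(t)\sim g'(t)$ depends only on the type of $t$. We therefore identify $Q$, $a$ and the restriction of $h$ to $S$ for atoms of the same type.

**Lemma 1** *Let the atom $t$ violate $X$.*

1. *Every nonmodel in $\langle t\rangle$ violates $X$.*
2. *Every atom that agrees with $t$ on $X$ has the type of $t$.*
3. *For $u\in\langle t\rangle$, the value $h(u)$ depends only on $u_X$.*
4. *If $W\supseteq\langle t\rangle$ is closed and $W_X=\langle t\rangle_X$, then $h$ extends to a homomorphism $W\to Q$ depending only on $X$. It maps $u$ into $Q_0$ exactly when $u$ does not violate $X$.*

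*Proof.* If $t=g(u)$ and $u$ agrees on $X$ with a model $s$, then $t$ agrees on $X$ with the model $g(s)$. This proves item 1. Membership in $S$ of an element of $\langle t\rangle$ is thus decided on $X$, which gives items 2 and 3. For item 4, map $u\in W$ to $h(u')$, where $u'\in\langle t\rangle$ agrees with $u$ on $X$. □

Since $t$ violates a scope, item 3 gives $|Q|\le q^r$.

## 3 Size of Equivalent Formulae: Bounded Arity

In this section the output is compared with $\mathrm{size}_r(\Pi)$. We first prove the exchange property and then build the algorithm around it.

### 3.1 Exchanging One Constraint

**Lemma 2** *Let $W\supseteq S$ be a closed set that is cut by a single scope $I$. Let $Z$ be a scope such that, for every atom of $W$, models agreeing on $Z$ have the same image under its map $h$. If $X_1,\dots,X_N$ all contain $Z$ and form a minimal family cutting $W$, then $N\le q^{2r}$.*

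*Proof.* The elements of $W$ that violate no $X_i$ with $i\neq j$ form a closed set. By minimality it properly contains $S$. It therefore contains an atom $t_j$, which violates $X_j$.

Suppose $N>q^{2r}$. Two of these atoms, say $t_1$ and $t_2$, agree on $I\cup Z$. Both violate $I$, so they have the same type. Let $s_1$ be a model agreeing with $t_1$ on $X_2$, and $s_2$ a model agreeing with $t_2$ on $X_1$. These models agree on $Z$. Hence $h(s_1)=h(s_2)$; call this value $b$.

Let $F$ be a binary polynomial and $u=F(t_1,t_2)$. We decide whether $u\in S$ in two ways, using Lemma 1.

- On $I$, which cuts $W$, the assignment $u$ agrees with $F(t_1,t_1)$. So $u\in S$ if and only if $F(a,a)\in Q_0$.
- The assignment $u$ violates no $X_j$ with $j>2$. It agrees with $F(t_1,s_2)$ on $X_1$ and with $F(s_1,t_2)$ on $X_2$. So $u\in S$ if and only if $F(a,b)$ and $F(b,a)$ are both in $Q_0$.

Consequently, for every $F$,

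$$F(a,a)\in Q_0\iff F(a,b)\in Q_0\ \text{ and }\ F(b,a)\in Q_0.\tag{2}$$

For $Y\subseteq\{1,\dots,k\}$, let $\omega[Y]$ be the value of $\omega$ with $a$ in the positions of $Y$ and $b$ elsewhere. If $Y$ and $Y'$ are disjoint, (2) shows that $\omega[Y\cup Y']\in Q_0$ exactly when both $\omega[Y]$ and $\omega[Y']$ are in $Q_0$. Let $E=\{i\mid\omega[\{i\}]\notin Q_0\}$. Then $\omega[Y]\in Q_0$ exactly when $Y\cap E=\emptyset$.

The set $E$ is nonempty, because $\omega(a,\dots,a)=a\notin Q_0$. Take the identity for $E$ in Property 1.1, with $x=b$ and $y=a$. Its left side is in $Q_0$ and its right side is not, a contradiction. □

### 3.2 The Algorithm

Lemma 2 needs a set $Z$ that suits all atoms under consideration. We obtain it by treating the atoms in stages.

**Definition 5** *A scope $I$* determines *an equivalence relation $\theta$ on $S$ if any two models that agree on $I$ are $\theta$-equivalent. A* view *is an equivalence relation determined by some scope.*

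A scope determines at most $\mathrm{Bell}(q^r)$ views, where $\mathrm{Bell}(k)$ is the number of partitions of a $k$-element set. There are thus polynomially many views.

A view is represented by a scope $I$ and a partition of $S_I$. From $S_{I\cup I'}$ one can read whether $I'$ determines this view, and whether it is contained in a view represented on $I'$. For each view $\theta$, fix a scope $Z_\theta$ that determines it.

The algorithm starts with $\Psi=\emptyset$. It processes each view once, with $\theta'$ before $\theta$ whenever $\theta'\subsetneq\theta$. The stage of $\theta$ is as follows.

1. Let $\Sigma_\theta=\Psi\cup\{[I]\mid I\text{ is a scope not determining }\theta\}$.

2. Let $\Psi_\theta=\{[I\cup Z_\theta]\mid I\text{ is a scope determining }\theta\}$.

3. Delete constraints from $\Psi_\theta$, one at a time, as long as $\Sigma_\theta\cup\Psi_\theta$ remains equivalent to $\Pi$.

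4. Add the remaining constraints of $\Psi_\theta$ to $\Psi$.

The output is $\Psi$. After step 2, the formula $\Sigma_\theta\cup\Psi_\theta$ follows from $\Pi$ and entails $[I]$ for every scope $I$, so it is equivalent to $\Pi$. All steps are polynomial by Property 2.

For an atom $t$, let $\theta(t)$ be the least equivalence relation on $S$ that is determined by all scopes violated by $t$. This is a view.

**Lemma 3** *An atom $t$ falsifies $\Psi$ after the stage of $\theta(t)$. If an atom $t$ satisfies $\Sigma_\theta$, then $\theta(t)=\theta$.*

*Proof.* Let $\theta=\theta(t)$. The atom falsifies $\Sigma_\theta\cup\Psi_\theta$, and every scope it violates determines $\theta$. It therefore falsifies either $\Psi_\theta$ or a constraint that was already in $\Psi$.

Now let $t$ satisfy $\Sigma_\theta$ for an arbitrary view $\theta$. Every scope violated by $t$ determines $\theta$, so $\theta(t)\subseteq\theta$. If the inclusion were strict, the stage of $\theta(t)$ would have come earlier, and $t$ would falsify $\Sigma_\theta$. □

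**Theorem 1** *Fix a Horn-free language and an arity $r$. Given a consistent formula $\Pi$ of closed constraints of arity at most $r$, the algorithm computes in polynomial time an equivalent formula of arity at most $2r$ with at most*

$$q^{2r}\,\mathrm{Bell}(q^r)\cdot\mathrm{size}_r(\Pi)$$

*constraints, all closed.*

*Proof.* The models of $\Psi$ form a closed set containing $S$. By Lemma 3 this set contains no atom, so it equals $S$.

Take an optimal formula of arity at most $r$, and replace each constraint by $[I]$, where $I$ is its set of variables. This preserves equivalence. Fix a view $\theta$, and let $I_1,\dots,I_k$ be the scopes of the optimal formula that determine $\theta$. The other constraints of that formula are in $\Sigma_\theta$. Hence $\Sigma_\theta\cup\{[I_1],\dots,[I_k]\}$ is equivalent to $\Pi$.

We replace $[I_1],\dots,[I_k]$ in turn by members of the final $\Psi_\theta$, preserving equivalence. Let $W$ be the set of models of the current formula without $[I_i]$. It is cut by $I_i$. It is also cut by the sets occurring in $\Psi_\theta$, since its elements satisfy $\Sigma_\theta$.

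Every atom $t\in W$ has $\theta(t)=\theta$ by Lemma 3. By Lemma 1.3, its map $h$ is constant on each class of $\theta$. Lemma 2 thus applies with $Z=Z_\theta$, and $[I_i]$ can be replaced by at most $q^{2r}$ members of $\Psi_\theta$.

At the end, $\Sigma_\theta$ together with at most $kq^{2r}$ members of $\Psi_\theta$ is equivalent to $\Pi$. By step 3, these are all the members of $\Psi_\theta$. Summing over the views counts each scope of the optimal formula at most $\mathrm{Bell}(q^r)$ times. □

## 4 Size of Equivalent CNF Formulae

A shortest CNF formula may contain very wide clauses. We show that they can be exchanged, without increasing their number, for constraints of bounded arity.

Let $C$ be a clause entailed by $\Pi$. The atoms falsifying $C$ agree on its set of variables and violate that set. By Lemma 1.2 they have a common type, which we call the *type of $C$*. A clause falsified by no atom has no type.

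A type is *abelian* if its algebra $Q$ has a nonzero abelian congruence. The two kinds of types require different arguments.

### 4.1 Size of CNF: Nonabelian Types

**Lemma 4** *If the type of $C$ is not abelian, some set of at most $q^{2r}$ variables is violated by all atoms falsifying $C$.*

*Proof.* Let $W$ be the closed set generated by $S$ and these atoms. By Lemma 1.4, applied to the variables of $C$, the map $h$ extends to $W$ and sends all these atoms to $a$. Let $\theta$ be its kernel. Choose a minimal set $X$ such that $h(u)$ depends only on $u_X$ for $u\in W$. Each of the atoms violates $X$, because $a\notin Q_0$.

For each $x\in X$ there are $u_x,u'_x\in W$ that agree on $X\setminus\{x\}$ and have different images. Let $\alpha_x$ be the congruence of $W$ generated by this pair.

Suppose $|X|>q^{2r}$. Since $|Q|\le q^r$, two distinct variables $x,y$ give the same pair of images. Then $\alpha_x\vee\theta=\alpha_y\vee\theta\neq\theta$. Elements related by both $\alpha_x$ and $\alpha_y$ agree on all of $X$, so $\alpha_x\wedge\alpha_y\le\theta$. By Property 1.2, $Q$ has a nonzero solvable congruence, and hence a nonzero abelian one. This contradicts the assumption. □

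### 4.2 Size of CNF: Abelian Types

Clauses of an abelian type behave like linear equations, and we count them by dimension. The next lemma provides a common origin for the vector spaces involved.

**Lemma 5** *Let $t$ be an atom and $\mu$ a nonzero abelian congruence of its algebra $Q$. Every $\mu$-class contains exactly one element of $Q_0$. Let $b$ be this element in the class of $a$. Every homomorphism $\langle t\rangle\to Q_0$ that equals $h$ on $S$ maps $t$ to $b$.*

*Proof.* The union of the $\mu$-classes meeting $Q_0$ is a subalgebra. By (1) it properly contains $Q_0$. Since $t$ is an atom, it is all of $Q$. Choose $b\in Q_0$ in the class of $a$.

If $c,c'\in Q_0$ are $\mu$-related, Property 1.3 gives

$$F(c',a)=d\bigl(F(c,a),F(c,b),F(c',b)\bigr)$$

for every binary polynomial $F$. Thus $F(c,a)\in Q_0$ implies $F(c',a)\in Q_0$, and conversely by symmetry. By (1), $c=c'$. This proves the first claim.

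Let $\psi(u)$ be the element of $Q_0$ in the class of $h(u)$. Then $\psi$ is a homomorphism that equals $h$ on $S$ and maps $t$ to $b$. Let $\psi':\langle t\rangle\to Q_0$ be another homomorphism that equals $h$ on $S$, and suppose $b'=\psi'(t)\ne b$. Choose models $s,s'$ with $h(s)=b$ and $h(s')=b'$.

We first construct a binary polynomial $f$ with

$$f(t,s)=t\qquad\text{and}\qquad f(u,u)\in S\ \text{ for all }u\in\langle t\rangle.\tag{3}$$

Among the unary polynomials fixing $t$, choose $e$ with $|e(Q)|$ minimum. Applying $h$ and $\psi$ gives $e(a)=a$ and $e(b)=b$. The image of $d(e(t),e(s),s)$ under $h$ is $d(a,b,b)=a$. This element is therefore a nonmodel, and some polynomial $g$ maps it to $t$. Define

$$f(x,y)=g\bigl(d(e(x),e(y),s)\bigr).$$

The first part of (3) holds. On $Q$, the map $x\mapsto f(x,x)$ factors through $e$ and identifies $a$ with $b$. Its range is thus smaller than $e(Q)$. If $f(u,u)\notin S$ for some $u=g_1(t)$, then $x\mapsto g_2(f(g_1(x),g_1(x)))$ would fix $t$ for a suitable $g_2$. This contradicts the choice of $e$ and proves (3).

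Apply $\psi$ and $\psi'$ to $f(t,s)=t$ and to the model $f(t,t)$. We obtain

$$f(b,b)=b,\qquad f(b',b)=b',\qquad f(b',b')=b.$$

In particular, the polynomial $x\mapsto f(s',x)$ swaps $b$ and $b'$. By (1), and using this swap if necessary, there is an $F$ with $F(b,a)\in Q_0$ and $F(b',a)\notin Q_0$. Composing with a unary polynomial, we may also assume $F(s',t)=t$. Applying $\psi$ and $\psi'$ gives $F(b',b)=b$ and $F(b',b')=b'$.

The values $F(b,a)$ and $F(b,b)$ are $\mu$-related elements of $Q_0$, so they are equal. Since $F$ is affine, $F(a,a)=F(a,b)$. Therefore

$$u_1=f\bigl(F(t,t),F(t,s)\bigr)\qquad\text{and}\qquad u_2=f\bigl(F(t,s),F(t,s)\bigr)$$

have the same image under $h$. By (3), $u_2$ is a model. Hence so is $u_1$, and $\psi'(u_1)=\psi'(u_2)$. But $\psi'(u_1)=f(b',b)=b'$ and $\psi'(u_2)=f(b,b)=b$, a contradiction. □

**Lemma 6** *Let $t_j$, for $j\in J$, be atoms of one abelian type $\tau$. Let $I_j$ be sets of variables such that $t_i$ violates $I_j$ exactly when $i=j$. Suppose these sets cut the closed set $U$ generated by $S$ and the $t_j$. Then every CNF formula equivalent to $\Pi$ has at least $|J|$ clauses of type $\tau$.*

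*Proof.* Take $\mu$ and $b$ as in Lemma 5. Since $U_{I_j}=\langle t_j\rangle_{I_j}$, Lemma 1.4 gives homomorphisms $h_j:U\to Q$ with $h_j(t_j)=a$. For $i\ne j$, the map $h_j$ sends $\langle t_i\rangle$ into $Q_0$, so $h_j(t_i)=b$ by Lemma 5. An element of $U$ is a model exactly when all the $h_j$ map it into $Q_0$.

Let $M$ be the $\mu$-class of $b$, regarded as a group with zero $b$. Its addition is induced by the polynomial $x+y=d(x,s,y)$, where $s$ is a model with $h(s)=b$. We also use this polynomial to form sums in $U$, bracketed from the left.

If a unary polynomial maps some element of $M$ to $a$, it maps $b$ into $M\cap Q_0=\{b\}$. It is then an endomorphism of $M$. Every nonzero element of $M$ lies outside $Q_0$, so it can be mapped to $a$ in this way. Choosing an element of prime order $p$ shows that $a$ has order $p$.

Say that an atom $w\in U$ of type $\tau$ *represents* $v\in\mathbb F_p^J$ if $h_j(w)=v_ja$ for all $j$. We claim that every nonzero $v$ has a nonzero multiple that is represented.

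The element $u=\sum_jv_jt_j$ satisfies $h_j(u)=v_ja$, so it is a nonmodel. Take an atom $w_0\in\langle u\rangle$. It violates some $I_i$, and on $I_i$ it agrees with a nonmodel of $\langle t_i\rangle$. Some polynomial image $w$ of $w_0$ therefore agrees with $t_i$ on $I_i$. By Lemma 1.2, $w$ is an atom of type $\tau$. Write $w=g(u)$. Then $g(v_ia)=a$, so $g$ is an endomorphism of $M$ and $v_i\neq0$. It follows that $h_j(w)=(v_j/v_i)a$ for all $j$, proving the claim.

For each clause $C$ of type $\tau$ in the CNF formula, let $R_C$ be the set of vectors represented by atoms falsifying $C$. We show that some linear form $\ell_C$ equals $1$ on all of $R_C$. Otherwise there are $v^1,\dots,v^K\in R_C$ and coefficients in $\mathbb F_p$ with

$$\sum_k\lambda_kv^k=0\qquad\text{and}\qquad\sum_k\lambda_k=1.$$

Let $w^k$ represent $v^k$ and falsify $C$. Consider $y=\sum_k\lambda_kw^k$, and let $y'$ be the same expression with every $w^k$ replaced by $w^1$. All the $h_j$ map $y$ to $b$, so $y$ is a model. Also $h_j(y')=h_j(w^1)$ for all $j$, so $y'$ is a nonmodel in $\langle w^1\rangle$. Yet $y$ and $y'$ agree on the variables of $C$. This contradicts Lemma 1.1.

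Every atom falsifies some clause. By the claim, every nonzero vector thus has a multiple in some $R_C$. The forms $\ell_C$ have no common nonzero root, so there are at least $|J|$ of them. □

### 4.3 Size of CNF: The Approximation

**Theorem 2** *Let $\Gamma$ be Horn-free, and let $\Pi$ be a consistent formula of closed constraints of arity at most $r$. For $r'=q^{2r}$,*

$$\mathrm{size}_{r'}(\Pi)\le\mathrm{cnf}(\Pi).$$

*Proof.* Let $\Phi$ be a shortest CNF formula equivalent to $\Pi$. For each clause of nonabelian type, take the constraint $[X]$ given by Lemma 4. These constraints exclude every atom of nonabelian type. Add a minimal family of constraints $[I_j]$, with each $I_j$ a scope, that makes the formula equivalent to $\Pi$.

For each $j$, choose an atom $t_j$ satisfying all constraints of this formula except $[I_j]$. Its type is abelian. Group the indices by this type. The closed set generated by $S$ and the atoms of one group satisfies every constraint outside the group, so the scopes of the group cut it. By Lemma 6, the size of the group is at most the number of clauses of its type in $\Phi$.

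Each clause has at most one type, so the total number of constraints is at most $|\Phi|$. □

**Theorem 3** *Let $\Gamma$ be Horn-free and let $\Delta$ be a finite language definable from $\Gamma$. There are a constant $c$ and a polynomial-time algorithm that turns every formula $\Pi$ over $\Delta$ into an equivalent CNF formula with at most $c\cdot\mathrm{cnf}(\Pi)$ clauses.*

*Proof.* Consistency is decided by Property 2. If $\Pi$ is inconsistent, output the empty clause. Otherwise, let $r$ be the largest arity in $\Delta$ and run the algorithm of Theorem 1 with arity bound $r'=q^{2r}$. By Theorem 2, it returns at most $q^{2r'}\mathrm{Bell}(q^{r'})\cdot\mathrm{cnf}(\Pi)$ constraints. Write each of them as at most $q^{2r'}$ clauses. □

The output has bounded width. Its number of literals is therefore also within a constant factor of the minimum.

## 5 Languages Simulating Horn Clauses

For a monotone Boolean formula $\varphi$, let $\kappa(\varphi)$ be the least number of true inputs in a satisfying assignment. We assume that $\varphi$ is built from binary gates, has no constants, and has at least one gate.

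**Property 3 ([ABMP01, DS04])** *For every $\varepsilon>0$, approximating $\kappa(\varphi)$ within $2^{\log^{1-\varepsilon}n}$ is NP-hard, where $n$ is the size of $\varphi$.*

As in [BDMT10, BG14], the reduction replicates the gates and adds many variables that each imply all inputs.

**Theorem 4** *If $\Gamma$ simulates Horn clauses, there is a finite language $\Delta$ definable from $\Gamma$ with the following property. For every $\varepsilon>0$, approximating $\mathrm{cnf}(\Pi)$ within $2^{\log^{1-\varepsilon}n}$ is NP-hard for consistent formulae $\Pi$ of size $n$ over $\Delta$.*

*Proof.* We first remove the need for constants. Let the tuple $\bar\delta$ list the elements of $D$. Let $H$ be the closure of $H_\beta\times\{\bar\delta\}$ under all polymorphisms of $\Gamma$; it is definable. A polymorphism that maps copies of $\bar\delta$ to $\bar\delta$ is idempotent. Hence $H(x,y,w,\bar\delta)$ holds exactly when $(x,y,w)\in H_\beta$. Moreover, $H(x,y,w,\bar z)$ implies $H(w,w,w,\bar z)$, since this holds for the generators. Define

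$$\begin{aligned}
R_0(v,w,\bar z)&=H(v,v,w,\bar z),\\
R_{k+1}(v,w,\bar z)&=\exists x,y\;\;R_k(v,x,\bar z)\wedge R_k(v,y,\bar z)\wedge H(x,y,w,\bar z).
\end{aligned}$$

Taking $x=y=w$ shows that this sequence is increasing. It stabilizes at a definable relation $R$, which satisfies

$$R(v,x,\bar z)\wedge R(v,y,\bar z)\wedge H(x,y,w,\bar z)\models R(v,w,\bar z).\tag{4}$$

By induction, $R(v,w,\bar\delta)$ holds exactly when $v,w\in B$ and $\beta(v)\to\beta(w)$. Let $\Delta=\{H,R\}$.

Given $\varphi$ with inputs $x_1,\dots,x_m$, we build a Horn formula $K$. It has $m$ copies of the gates of $\varphi$, all sharing the inputs. Its clauses are:

1. $u\wedge u'\to g$ for each gate $g=u\wedge u'$;
2. $u\to g$ and $u'\to g$ for each gate $g=u\vee u'$;
3. $o_i\to x_i$, where $o_i$ is the output of the $i$-th copy.

Call a set of variables a *key* if making them true forces all variables of $K$ to be true. Every satisfying set of inputs is a key.

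Conversely, let $N$ be a key. Let $N'$ contain $x_i$ whenever $N$ contains $x_i$ or a gate of the $i$-th copy. Suppose $N'$ does not satisfy $\varphi$. Make true the inputs in $N'$ and all gates of the corresponding copies, and evaluate the other copies on $N'$. This gives a model of $K$ that contains $N$ but not all inputs, a contradiction. So the smallest key has size $\kappa=\kappa(\varphi)$.

Let $L=|K|$. The formula $\Pi$ uses one tuple of variables $\bar z$ in all constraints. It expresses each clause of $K$ by $H$, repeating the premise if there is only one. It also contains $R(v_l,x_i,\bar z)$ for all $l\le L$ and $i\le m$, where the $v_l$ are new variables. It is consistent and has polynomial size.

By (4), an equivalent formula results from keeping $R(v_l,x_i,\bar z)$ only for the $x_i$ in a smallest satisfying set. Hence

$$\mathrm{cnf}(\Pi)\le q^{q+3}(L+L\kappa)\le2q^{q+3}L\kappa.$$

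For the lower bound, take any CNF formula equivalent to $\Pi$. Set $\bar z=\bar\delta$, and restrict the other variables to two values of $B$ with different images under $\beta$. This gives a Boolean CNF formula, with no more clauses, that is equivalent to $K\cup\{v_l\to x_i\mid l\le L,\ i\le m\}$.

We may assume that its clauses are prime implicates. They are Horn, and each has a positive literal because the all-true assignment is a model. No $v_l$ occurs positively, since making $v_l$ false preserves models. As $v_l$ entails every variable of $K$, each clause containing $v_l$ has the form $v_l\to w$.

For fixed $l$, these variables $w$ form a key. Otherwise, take a model of $K$ containing them and missing some input, and make $v_l$ the only true new variable. This nonmodel would satisfy all the clauses. There are thus at least $\kappa$ clauses for each $l$, and $\mathrm{cnf}(\Pi)\ge L\kappa$.

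So $\mathrm{cnf}(\Pi)/L$ is within a constant factor of $\kappa$. The theorem follows from Property 3, applied with $\varepsilon/2$. □

**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$. CNF minimization has a polynomial-time constant-factor approximation for every finite language definable from $\Gamma$ if and only if $\Gamma$ is Horn-free.*

## 6 Size of I.E.S.

The algorithm of Section 3 introduces constraints that are not in the input. We show that deletion alone cannot achieve the same result.

Let $D=\{0,1\}^2$, so that each variable has a *guard* bit and a *data* bit. The language of *guarded 2CNF* has three kinds of constraints:

1. implications between guard bits;
2. clauses $\gamma$ of at most two literals on data bits;
3. constraints $g\to\gamma$, where $g$ is a guard bit and $\gamma$ is such a clause.

It has the following two idempotent polymorphisms.

| | on guard bits | on data bits |
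|---|---|---|
| $f_1(x,y,z)$ | $x\wedge(y\vee z)$ | $x$ |
| $f_2(x,y,z)$ | $x\wedge y\wedge z$ | majority |

This language is Horn-free. Indeed, suppose $H_\beta$ is closed. If $\beta$ separates two values with the same guard bit, then $f_2$ induces the majority operation. Otherwise $f_1$ induces $x\wedge(y\vee z)$ or its dual. None of these is a conjunction.

Below, the letters $g$ and $v$ denote guard bits and the letter $x$ denotes data bits, all of distinct variables. Consider the formula

$$\{x_i\to x_{i+1}\mid 1\le i<n\}\cup\{g_j\wedge x_{i+1}\to x_i\mid 1\le i<n,\ 1\le j\le n\}.$$

It has $n^2-1$ constraints and is irredundant. Replacing its second part by $\{g_j\wedge x_n\to x_1\mid j\le n\}$ gives an equivalent formula with $2n-1$ constraints. The smallest I.E.S. can thus be far longer than the shortest equivalent formula. Its size is also hard to approximate.

**Theorem 5** *For every $\varepsilon>0$, the size of a smallest I.E.S. of a consistent guarded 2CNF formula of size $n$ is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.*

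*Proof.* Turn a monotone formula $\varphi$ into a directed series-parallel network from $s$ to $t$, with edges labeled by inputs. A set of inputs satisfies $\varphi$ exactly when its edges contain a path from $s$ to $t$.

Take the constraints $x_s$, $\neg x_t$, and $g_i\wedge x_u\to x_w$ for each edge $(u,w)$ labeled by input $i$. Let $L$ be their number. Add $v_l\to g_i$ for all $i$ and all $l\le L$. The formula has a model with all guard bits false, and it entails every $\neg v_l$.

Keeping $v_l\to g_i$ only for a smallest satisfying set still entails $\neg v_l$. This gives an equivalent subset of size at most $2L\kappa(\varphi)$.

Conversely, in any equivalent subset, the inputs kept for $v_l$ satisfy $\varphi$. Otherwise, make true only $v_l$, the guards of these inputs, and the data bits of the nodes reachable from $s$ through their edges. This satisfies the subset and falsifies $\neg v_l$. Every equivalent subset therefore has at least $L\kappa(\varphi)$ constraints, and Property 3 applies. □

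## A Notations

| Symbol | Meaning |
|---|---|
| $S$ | the set of models of $\Pi$ |
| $[X]$ | the constraint given by projecting $S$ onto $X$ |
| $\langle t\rangle$ | the least closed set containing $S$ and $t$ |
| $h,\ Q,\ Q_0,\ a$ | the quotient map of an atom $t$, its image, $h(S)$ and $h(t)$ |
| $\theta(t)$ | the least view determined by all scopes violated by $t$ |
| $Z_\theta$ | the fixed scope determining $\theta$ |
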